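# Mixture weights optimisation with a fixed number of samples: the Renyi Descent converges, the Power Descent can collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Power Descent and the Renyi Descent optimise mixture weights by $\alpha$-divergence minimisation, and their exact versions agree to first order. We ask whether they also agree in the long run when each iteration uses a fixed number $M$ of samples. They do not. For all $\alpha<1$ and $M\geq2$, the mean field of the Renyi Descent is a strongly monotone operator, so that this biased algorithm converges almost surely to a unique deterministic limit. No objective function characterises this limit. Yet for $\alpha\in(0,1)$ its $\alpha$-divergence is at most $1/(1-M^{-\alpha})$ times the optimal one, and this factor is the best possible. In contrast, the Power Descent converges with positive probability to any well-separated single component, whatever the target.

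## 1 Introduction

Variational Inference replaces a posterior density, known up to a constant, by its best approximation in a tractable family. When the family is a mixture model and the criterion is the $\alpha$-divergence, the weights can be optimised by the Power Descent of Daudel, Douc and Portier [2] or by the Renyi Descent of Daudel and Douc [1].

It is shown in [1] that these two algorithms have the same first-order approximation, and that they behave alike in experiments when the number $M$ of samples is large. They differ in how they use the samples. The Power Descent transforms an unbiased gradient estimator, whereas the Renyi Descent uses a self-normalised, hence biased, one. The theory of the stochastic versions is left open in [1]. We study the following question: *if $M$ is held fixed and the algorithms are left to run, where does each of them go?*

To our knowledge, existing results do not answer it. The $O(1/\sqrt N)$ rate of [2, Theorem 5] concerns a third algorithm, the Entropic Mirror Descent with unbiased gradients. The analyses of Population Monte Carlo in [4, 5] let $M\to\infty$. General results on biased stochastic approximation [6, 7] control the iterates up to an error depending on the bias, with model-dependent constants. For reparameterised families, the biased Renyi gradient is the exact gradient of another objective [8], but we will see that mixture weights admit no such description. For the closely related wake phase of Reweighted Wake-Sleep [9, 10], the bias is regarded as a defect to be corrected [11].

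Our contributions are as follows.

- In Section 3, we prove that the mean field of the stochastic Renyi Descent is strongly monotone (Theorem 1). We deduce its almost sure global convergence for every $M\geq2$ (Theorem 2).
- In Section 4, we determine exactly the worst-case price of its bias, and give a finite-time bound whose constants do not depend on the target (Theorem 4).
- In Section 5, we show that the stochastic Power Descent has spurious attractors, which decreasing learning rates do not remove (Theorem 5).

## 2 Background

Let $\nu$ be a $\sigma$-finite measure on $(\mathsf Y,\mathcal Y)$, let $p$ be the unnormalised target, and let $k_1,\dots,k_J$ be fixed probability densities, with $J\geq2$. We assume throughout:

**(A1)** The functions $p,k_1,\dots,k_J$ are positive and $\int p\,\mathrm d\nu<\infty$.

Denote by $\mathcal S_J$ the simplex of $\mathbb R^J$, by $e_1,\dots,e_J$ its vertices and by $\mathcal S_J^+$ its points with positive coordinates. Set $\pi=p/\int p\,\mathrm d\nu$ and $q_\lambda=\sum_j\lambda_jk_j$.

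**Problem statement.** For $\alpha<1$, the aim is to minimise over $\mathcal S_J$ the convex function
$$
D_\alpha(\lambda)=\frac{1-Z(\lambda)}{\alpha(1-\alpha)},\qquad Z(\lambda)=\int q_\lambda^\alpha\pi^{1-\alpha}\,\mathrm d\nu,
$$
with $D_0(\lambda)=\int\pi\log(\pi/q_\lambda)\,\mathrm d\nu$.

**The stochastic algorithms.** Fix $M\geq2$, $\kappa\leq0$, $b\in\{0,1\}$, an initial point $\lambda_1\in\mathcal S_J^+$ and deterministic learning rates $\eta_n>0$. Write
$$
\beta=1-\alpha,\qquad c=M(\alpha-1)\kappa\geq0,\qquad\gamma_n=\eta_n/\beta,\qquad v_\lambda=(p/q_\lambda)^\beta .
$$
At time $n$, draw $Y_1,\dots,Y_M$ independently from $q_{\lambda_n}$ and compute
$$
\hat r_{j,n}=\sum_{m=1}^M\frac{v_{\lambda_n}(Y_m)-b}{c+\sum_{\ell=1}^Mv_{\lambda_n}(Y_\ell)}\cdot\frac{k_j(Y_m)}{q_{\lambda_n}(Y_m)}.\tag{1}
$$
The Renyi Descent and the Power Descent are then
$$
\lambda_{j,n+1}\propto\lambda_{j,n}\exp(\gamma_n\hat r_{j,n}),\tag{RD}
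$$
$$
\lambda_{j,n+1}\propto\lambda_{j,n}\,(\hat r_{j,n})^{\gamma_n}\qquad(\text{with } b=\kappa=0).\tag{PD}
$$

The parameter $b$ selects an estimator of the integral $\int k_j(v_\lambda-1)\,\mathrm d\nu$ that appears in the gradient. With $b=1$, the whole integral is estimated. Then (RD) is Algorithm 4 of [1], where we weight the sum in the denominator by $\lambda$, as the exact update requires. With $b=0$, the known value $\int k_j\,\mathrm d\nu=1$ is used, as in [3].

For the Power Descent we take $b=0$, since the other estimator can produce a negative base. The value $\kappa=0$ is the one used in the experiments of [1]. When $\alpha=0$ and $\eta_n=1$, (PD) is the weights update of Mixture Population Monte Carlo [5].

Let $\bar k=\max_jk_j$ and $B=1+b/[c+(p/\bar k)^\beta]$. We need two more assumptions.

**(A2)** The $k_j$ are linearly independent in $L^1(\nu)$, and $\chi:=\max_i\int B^2\bar k^2/k_i\,\mathrm d\nu<\infty$.

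**(A3)** Either $b=0$ and $\alpha<1$, or $b=1$ and $\alpha\in[-1,1)$.

If $b=0$ or $\kappa<0$, then $B$ is bounded and (A2) places no condition on the target.

**Example 1.** Let $k_j=\mathcal N(\cdot\,;\theta_j,h^2I_d)$ with distinct means. These densities are linearly independent and $\int k_j^2/k_i\,\mathrm d\nu=e^{\|\theta_i-\theta_j\|^2/h^2}$. Thus (A2) holds for every target if $b=0$ or $\kappa<0$. In the remaining case, it holds for the bimodal target of [1, Section 5] when $h\leq1$, because $B(y)$ then grows at most exponentially in $\|y\|$.

## 3 Convergence of the stochastic Renyi Descent

The conditional expectation of (1) given the past is $r_j(\lambda_n)$, where
$$
r_j(\lambda)=M\int k_j(y_1)\,\frac{v_\lambda(y_1)-b}{c+\sum_{m}v_\lambda(y_m)}\prod_{m=2}^Mq_\lambda(y_m)\;\nu^{\otimes M}(\mathrm dy).\tag{2}
$$
We call $\lambda^\star\in\mathcal S_J$ an *equilibrium* if
$$
\langle r(\lambda^\star),\lambda-\lambda^\star\rangle\leq0\qquad\text{for all }\lambda\in\mathcal S_J.\tag{3}
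$$
For small $M$, the field $r$ can be far from any multiple of $-\nabla D_\alpha$. It nevertheless keeps the monotonicity that convexity gives to the exact gradient.

**Theorem 1.** *Assume (A1)–(A3). There exists $\xi>0$ such that for all $\lambda,\lambda'\in\mathcal S_J$,*
$$
\langle r(\lambda')-r(\lambda),\lambda'-\lambda\rangle\leq-\beta\xi\,\|\lambda'-\lambda\|_1^2.\tag{4}
$$
*There is a unique equilibrium $\lambda^\star_M$. If $\pi=q_{\lambda^\circ}$ for some $\lambda^\circ\in\mathcal S_J$, then $\lambda_M^\star=\lambda^\circ$.*

The proof is in Appendix A.1. Moving $\lambda$ changes both the importance weights and the law of the samples. For $b=0$, the first effect contributes minus a variance. The second contributes minus a quadratic form in the positive semidefinite kernel $(x,x')\mapsto S/(S+x+x')$, with $S\geq0$. Both terms have the right sign for every $M$, so no large-$M$ expansion is needed.

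Theorem 1 says that $r$ is a stable game in the sense of [12], and the standard analysis of Mirror Descent for monotone problems [13, 14] becomes available. Set $\sigma^2=M^2\chi/(2\beta^2)$ and
$$
\bar\lambda_N=\frac{\sum_{n\leq N}\eta_n\lambda_n}{\sum_{n\leq N}\eta_n},\qquad
\varepsilon_N=\frac{\max_j\log(1/\lambda_{j,1})+\sigma^2\sum_{n\leq N}\eta_n^2}{\sum_{n\leq N}\eta_n}.
$$
The choice $\eta_1=\dots=\eta_N=\eta_0/\sqrt N$ made in [1] gives $\varepsilon_N=O(1/\sqrt N)$.

**Theorem 2.** *Assume (A1)–(A3) and let $(\lambda_n)$ follow (RD).*

*(i) If $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, then $\lambda_n\to\lambda_M^\star$ almost surely.*

*(ii) For all $N\geq1$, $\mathbb E\|\bar\lambda_N-\lambda_M^\star\|_1^2\leq\varepsilon_N/\xi$.*

*(iii) If $(\eta_n)$ is bounded and $\sum\eta_n=\infty$, the probability that $(\lambda_n)$ converges to a point other than $\lambda_M^\star$ is zero.*

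The proof is in Appendix A.2. In particular, two samples per iteration suffice to recover a target that belongs to the mixture family.

One might expect, by analogy with [8], that $q_{\lambda_M^\star}$ minimises some modified divergence. The next result, proved in Appendix A.3, rules this out. It also shows that the restriction to $\alpha<1$ is needed.

**Proposition 3.** *Let $b=\kappa=0$.*

*(i) For all $\alpha<1$ and $M\geq2$, there are a target $p$ and densities $k_1,k_2,k_3$ such that the limit $q_{\lambda^\star_M}$ is $k_1$ for the model $(k_1,k_2)$, $k_2$ for the model $(k_2,k_3)$, and $k_3$ for the model $(k_3,k_1)$.*

*(ii) For all $\alpha>1$ and $M\geq3$, there is a two-component model in which both vertices are equilibria. (Here $\gamma_n<0$, so the inequality in (3) is reversed.)*

By (i), no functional $q\mapsto\Psi(q;p)$ can have $q_{\lambda_M^\star}$ as its unique minimiser in every model, since it would satisfy $\Psi(k_1)<\Psi(k_2)<\Psi(k_3)<\Psi(k_1)$.

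## 4 The price of the bias

We now compare the limit with the true optimum. The usual $O(1/M)$ bounds on the bias of self-normalised estimators involve the second moment of the importance weights [15], which may be infinite here. No such quantity appears below.

**Theorem 4.** *Assume (A1) and (A2), and let $b=\kappa=0$.*

*(i) If $\alpha\in(0,1)$, then*
$$
D_\alpha(\lambda_M^\star)\leq\frac{\min_{\mathcal S_J}D_\alpha}{1-M^{-\alpha}},
$$
*and for all $N\geq1$ the iterates of (RD) satisfy*
$$
\mathbb E\,D_\alpha(\bar\lambda_N)\leq\frac{\min_{\mathcal S_J}D_\alpha+\varepsilon_N}{1-M^{-\alpha}}.
$$

*(ii) For every $M\geq2$, the supremum of $D_\alpha(\lambda_M^\star)/\min D_\alpha$ over all models with $0<\min D_\alpha<\infty$ equals $1/(1-M^{-\alpha})$ if $\alpha\in(0,1)$, and is infinite if $\alpha\leq0$.*

The proof is in Appendix B. Since $b=0$, the term $\varepsilon_N$ does not depend on $p$. For the values $\alpha=1/2$ and $M=100$ used in [1], the bias costs at most a factor $10/9$, whatever the dimension, the components and the target.

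Because $D_\alpha\leq1/(\alpha\beta)$, the first bound is informative exactly when $\max Z>M^{-\alpha}$. The example proving (ii) shows that this threshold cannot be lowered.

## 5 Collapse of the stochastic Power Descent

We measure the overlap between component $i$ and the others by
$$
\rho_i=\int\sqrt{k_i\,k_{-i}}\;\mathrm d\nu,\qquad k_{-i}=\max_{j\neq i}k_j.
$$

**Theorem 5.** *Assume (A1) and (A2). Let $\alpha<1$ and let $(\lambda_n)$ follow (PD), with $\bar\eta:=\sup_n\eta_n<\infty$ and $\sum\eta_n=\infty$.*

*(i) If $M\rho_i<1$, then $\mathbb P(\lambda_n\to e_i)$ is bounded below by a positive constant that does not depend on $p$. Moreover, with $\delta=(1-M\rho_i)/(2M\chi)$,*
$$
\mathbb P(\lambda_n\to e_i)\geq1-\left(\frac{1-\lambda_{i,1}}{\delta\,\lambda_{i,1}}\right)^{\beta/(2\bar\eta)}.
$$

*(ii) If $M\rho_i<1$ for all $i$ and the learning rate is constant, then $(\lambda_n)$ converges almost surely to a random vertex.*

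The proof is in Appendix C. To see the mechanism, take $b=\kappa=0$. Near $e_i$, the logarithm of a small weight $\lambda_j$ has drift proportional to $\mathbb E[\hat r_j]-1$ under (RD), and to $\mathbb E[\log\hat r_j]$ under (PD). The two expressions agree to first order around $\hat r_j=1$. However, reducing the learning rate does not bring $\hat r_j$ closer to $1$. This gap between arithmetic and geometric growth is classical in population dynamics [16].

**Example 2.** In Example 1, $\rho_i\leq\sum_{j\neq i}e^{-\|\theta_i-\theta_j\|^2/(8h^2)}$. If the means are drawn independently from $\mathcal N(0,5I_d)$, as at the start of the experiments in [1], Markov's inequality gives
$$
\mathbb P(M\rho_i\geq1)\leq M(J-1)\left(1+\frac5{2h^2}\right)^{-d/2}.
$$
For fixed $J$ and $h$, Theorem 5 therefore applies with high probability unless $M$ is exponential in $d$. For $d=16$, $J=M=100$ and $h=J^{-1/(4+d)}$, the bound is below $0.03$.

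Table 1 summarises the comparison.

| | Renyi Descent | Power Descent, if $M\max_i\rho_i<1$ |
|---|---|---|
| $\sum\eta_n=\infty$, $\sum\eta_n^2<\infty$ | converges a.s. to $\lambda^\star_M$ | converges to each vertex with positive probability |
| Constant learning rate | no limit other than $\lambda_M^\star$ | converges a.s. to a vertex |
| Guarantee on the limit, $\alpha\in(0,1)$ | sharp factor $1/(1-M^{-\alpha})$ | no finite factor, even if $\pi$ is in the family |

*Table 1: Long-run behaviour for fixed $M\geq2$, with $\alpha<1$ and $b=\kappa=0$.*

**Discussion.** These results concern fixed components and long horizons. They do not contradict the experiments of [1], where the components are redrawn every twenty iterations. When the components are well separated, $\chi$ is large, so the finite-time bounds for the Renyi Descent require many iterations. The constant $\xi$ is not explicit. Finally, Theorem 5 does not cover the Power Descent with $\kappa<0$.

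## 6 Conclusion

With a fixed number of samples, it is the biased algorithm that has a reliable limit. The Renyi Descent solves a monotone variational inequality, whose solution is optimal up to the exact factor $1/(1-M^{-\alpha})$ when $\alpha\in(0,1)$. The Power Descent starts from an unbiased estimator but can lose all components except one. It remains open whether (4) holds for $b=1$ and $\alpha<-1$, and how the two algorithms compare when the components are also updated.

## Appendix A

Below, $\mathcal F_n$ is the $\sigma$-field generated by the samples drawn before time $n$.

### A.1 Proof of Theorem 1

The integrand in (2) is dominated by $B(y_1)\prod_m\bar k(y_m)$, which is integrable because $\int B\bar k\,\mathrm d\nu\leq\chi$. Hence $r$ is continuous on $\mathcal S_J$.

*(i) Differentiation along a segment.* Let $u=\lambda'-\lambda\neq0$, $\lambda^t=\lambda+tu$ and $g(t)=\langle r(\lambda^t),u\rangle$. Fix $t\in(0,1)$ and write $q=q_{\lambda^t}$, $v=v_{\lambda^t}$ and $\phi=\sum_ju_jk_j/q$. Then
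$$
|\phi|\leq\frac1{\min(t,1-t)},\qquad\int\phi\,q\,\mathrm d\nu=0,\qquad\partial_tq=\phi q,\qquad\partial_tv=-\beta\phi v.
$$
Let $Y_1,\dots,Y_M$ be i.i.d. with density $q$, and set
$$
\phi_m=\phi(Y_m),\quad v_m=v(Y_m),\quad S=c+\sum_{m\geq3}v_m,\quad T=S+v_1+v_2,\quad\omega_m=v_m/T.
$$
Locally in $t$, the derivative of the integrand defining $g$ is dominated by a multiple of $B(y_1)\prod_m\bar k(y_m)$. Differentiating under the integral sign gives
$$
g'(t)=M(M-1)\,\mathbb E\Big[\phi_1\phi_2\frac{v_1-b}T\Big]-\beta M\,\mathbb E\Big[\phi_1\Big(\omega_1\phi_1-\frac{v_1-b}T\sum_m\omega_m\phi_m\Big)\Big].
$$
By exchangeability, this reads
$$
g'(t)=U-\beta V-b\,(A+\beta C+\beta C'),\tag{5}
$$
where
$$
U=M(M-1)\mathbb E[\phi_1\phi_2\omega_1],\qquad V=\mathbb E\Big[\sum_m\omega_m\phi_m^2-\Big(\sum_m\omega_m\phi_m\Big)^2\Big],
$$
and where the last three terms, present only if $b=1$, are
$$
A=M(M-1)\mathbb E\Big[\frac{\phi_1\phi_2}T\Big],\quad C=\mathbb E\Big[\frac1T\sum_m\omega_m\phi_m^2\Big],\quad C'=M(M-1)\mathbb E\Big[\frac{\phi_1\phi_2v_2}{T^2}\Big].
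$$

*(ii) The term $U$ is nonpositive.* Let $H(s)=\mathbb E[\phi_1e^{-sv_1}]$. We have $\omega_1+\omega_2=1-S/T$ and $\mathbb E[\phi_1\phi_2]=0$. Writing $1/T=\int_0^\infty e^{-sT}\mathrm ds$ and using the independence of $Y_1$, $Y_2$ and $S$,
$$
U=-\binom M2\mathbb E\Big[\phi_1\phi_2\frac ST\Big]=-\binom M2\int_0^\infty H(s)^2\,\mathbb E[Se^{-sS}]\,\mathrm ds\leq0.
$$
Fubini's theorem applies because $\phi$ and $S/T$ are bounded.

*(iii) If $b=1$, then $A+\beta C+\beta C'\geq0$.* In this case $\mathbb E[1/T]\leq\mathbb E[B(Y_1)]<\infty$, which justifies Fubini's theorem below. Let $\tilde H(s)=\mathbb E[\phi_1v_1e^{-sv_1}]$ and $\ell(s)=M(M-1)\mathbb E[e^{-sS}]$. From $\int_0^\infty s^ne^{-sT}\mathrm ds=n!/T^{n+1}$ we get
$$
A=\int_0^\infty H^2\ell\,\mathrm ds\geq0,\qquad C'=\int_0^\infty sH\tilde H\ell\,\mathrm ds,
$$
and, since $\sum_m\omega_m\leq1$,
$$
\int_0^\infty s^2\tilde H^2\ell\,\mathrm ds=2\,\mathbb E\Big[\frac1T\sum_{m\neq m'}\omega_m\omega_{m'}\phi_m\phi_{m'}\Big]\leq2\,\mathbb E\Big[\frac1T\Big(\sum_m\omega_m\phi_m\Big)^2\Big]\leq2C.
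$$
The Cauchy–Schwarz inequality yields $|C'|\leq\sqrt{2AC}$. As $\beta\leq2$ by (A3),
$$
\beta|C'|\leq2\sqrt{\beta AC}\leq A+\beta C.
$$

*(iv) A uniform lower bound on $V$.* Using again $\sum_m\omega_m\leq1$,
$$
V\geq\mathbb E\Big[\sum_{m<m'}\omega_m\omega_{m'}(\phi_m-\phi_{m'})^2\Big]=:Q(\lambda^t,u).
$$
This formula defines a function $Q$, with values in $[0,\infty]$, on the compact set $\mathcal S_J\times\{u:\sum_ju_j=0,\ \|u\|_1=1\}$. It is lower semicontinuous by Fatou's lemma.

If $Q$ vanished at some point, $\phi$ would be almost everywhere constant, and hence zero since it is centred. This contradicts linear independence. So $Q\geq\xi$ on this set for some $\xi>0$, and $V\geq\xi\|u\|_1^2$ by homogeneity.

Now (5) gives $g'\leq-\beta\xi\|u\|_1^2$ on $(0,1)$, and (4) follows from the mean value theorem.

*(v) The equilibrium.* Let $\Pi$ be the Euclidean projection onto $\mathcal S_J$. By Brouwer's theorem, $\lambda\mapsto\Pi(\lambda+r(\lambda))$ has a fixed point $\lambda_M^\star$, and this point satisfies (3). Adding (3) and (4),
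$$
\langle r(\lambda),\lambda_M^\star-\lambda\rangle\geq\beta\xi\|\lambda-\lambda_M^\star\|_1^2\qquad\text{for all }\lambda\in\mathcal S_J.\tag{6}
$$
If $\lambda$ is also an equilibrium, the left-hand side is nonpositive, so $\lambda=\lambda_M^\star$.

Finally, if $\pi=q_{\lambda^\circ}$, then $v_{\lambda^\circ}$ is constant. By (2), all the $r_j(\lambda^\circ)$ are equal, so $\lambda^\circ$ is the equilibrium. ∎

### A.2 Proof of Theorem 2

We start with the usual Mirror Descent inequality.

**Lemma 6.** *Assume (A1) and (A2). Let $(\lambda_n)$ follow (RD), let $\lambda\in\mathcal S_J$ and set $K_n=\sum_j\lambda_j\log(\lambda_j/\lambda_{j,n})$. Then*
$$
\mathbb E[K_{n+1}\mid\mathcal F_n]\leq K_n-\gamma_n\langle r(\lambda_n),\lambda-\lambda_n\rangle+\sigma^2\eta_n^2,\tag{7}
$$
$$
\sum_{n\leq N}\gamma_n\,\mathbb E\langle r(\lambda_n),\lambda-\lambda_n\rangle\leq\varepsilon_N\sum_{n\leq N}\eta_n.\tag{8}
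$$

*Proof.* By Hoeffding's lemma,
$$
K_{n+1}-K_n=\log\sum_j\lambda_{j,n}e^{\gamma_n\hat r_{j,n}}-\gamma_n\langle\hat r_n,\lambda\rangle\leq\gamma_n\langle\hat r_n,\lambda_n-\lambda\rangle+\frac{\gamma_n^2}2\|\hat r_n\|_\infty^2 .
$$
We have $\|\hat r_n\|_\infty\leq\sum_m(B\bar k/q_{\lambda_n})(Y_m)$ and $1/q_{\lambda_n}\leq\sum_i\lambda_{i,n}/k_i$. Therefore
$$
\mathbb E[\|\hat r_n\|_\infty^2\mid\mathcal F_n]\leq M^2\chi,\tag{9}
$$
which proves (7). Summing, and using $K_{N+1}\geq0$ and $K_1\leq\max_j\log(1/\lambda_{j,1})$, gives (8). ∎

*Proof of Theorem 2.* (i) The Robbins–Siegmund theorem [17] states the following. If $K_n,a_n\geq0$ are adapted and $\mathbb E[K_{n+1}\mid\mathcal F_n]\leq K_n-a_n+c_n$ with $c_n\geq0$ summable, then almost surely $K_n$ converges and $\sum a_n<\infty$.

Apply it to (7) with $\lambda=\lambda_M^\star$. By (6), almost surely $K_n$ converges and $\sum\eta_n\|\lambda_n-\lambda_M^\star\|_1^2<\infty$. As $\sum\eta_n=\infty$, a subsequence of $(\lambda_n)$ tends to $\lambda_M^\star$, and $K_n\to0$ along it. Hence $K_n\to0$, and Pinsker's inequality concludes.

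(ii) Combine (6), (8) and the convexity of $\|\cdot\|_1^2$.

(iii) Let $G_n=\sum_{t\leq n}\gamma_t$. Since $(\gamma_n)$ is bounded, $\sum\gamma_n^2/G_n^2<\infty$. By (9), the $L^2$ martingale convergence theorem and Kronecker's lemma,
$$
G_n^{-1}\sum_{t\leq n}\gamma_t\,(\hat r_t-r(\lambda_t))\to0\quad\text{almost surely.}
$$
On the event that $\lambda_n$ tends to some $\lambda$, it follows almost surely that
$$
G_n^{-1}\log(\lambda_{j,n+1}/\lambda_{i,n+1})\to r_j(\lambda)-r_i(\lambda)\qquad\text{for all }i,j.
$$
This limit is nonpositive whenever $\lambda_i>0$. Thus $\lambda$ satisfies (3), and $\lambda=\lambda_M^\star$. ∎

### A.3 Proof of Proposition 3

Here $\nu$ is a counting measure. Since $b=\kappa=0$, we have $\langle r(\lambda),\lambda\rangle=1$, and in particular $r_i(e_i)=1$.

(i) We use the classical nontransitive dice $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Denote their laws by $\mathsf u_1,\mathsf u_2,\mathsf u_3$, with indices modulo $3$, and their average by $\mathsf u$. The antisymmetric bilinear form
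$$
\mathsf s(d,d')=\sum_{y,y'}d(y)d'(y')\operatorname{sign}(y-y')
$$
satisfies $\mathsf s(\mathsf u_i,\mathsf u_{i+1})=1/9$ and $\mathsf s(\mathsf u_i,\mathsf u)=0$. So $d_i=(\mathsf u_i+\mathsf u)/2$ satisfies $\mathsf s(d_i,d_{i+1})=1/36$.

On $\mathsf Y=\{0,\dots,9\}$, set $k_i=(1-\epsilon)\mathbf 1_{\{0\}}+\epsilon d_i$ and $p(y)=L^y$. Consider the model $(k_i,k_{i+1})$ at the vertex $k_i$. As $L\to\infty$, the normalised importance weights become uniform on the largest samples. A sample at $y\geq1$, competing with $M-1$ samples from $k_i$, then has expected weight
$$
w(y)=1-(M-1)\,\epsilon\sum_{y'}d_i(y')\frac{1-\operatorname{sign}(y-y')}2+O(\epsilon^2).
$$
Consequently, at this vertex,
$$
\lim_{L\to\infty}(r_{i+1}-r_i)=M\epsilon\sum_{y\geq1}\big(d_{i+1}(y)-d_i(y)\big)w(y)=-\frac{M(M-1)}{72}\epsilon^2+O(\epsilon^3).
$$
Taking $\epsilon$ small and then $L$ large makes $k_i$ the equilibrium of $(k_i,k_{i+1})$ for all three values of $i$.

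(ii) On $\mathsf Y=\{0,1,2\}$, for $t\in(0,1)$ and small $\epsilon>0$, consider
$$
p=(\epsilon^4,\epsilon^2,1),\qquad k_1=(\epsilon,1-2\epsilon,\epsilon),\qquad k_2=(1-t-\epsilon,\epsilon,t).\tag{10}
$$
In both $p/k_1$ and $p/k_2$, the ratio of each entry to the preceding one tends to infinity as $\epsilon\to0$. For $\alpha>1$, the normalised weights thus concentrate on the smallest samples, and
$$
r_2(e_1)\to M(1-t),\qquad r_1(e_2)\to Mt^{M-1}.
$$
For $M\geq3$ we have $M(1-1/M)^{M-1}>M/\mathrm e>1$. So both limits exceed $1$ when $t$ is slightly below $1-1/M$. For small $\epsilon$, both vertices then satisfy (3) with the inequality reversed. ∎

## Appendix B

### B.1 A comparison inequality

**Lemma 7.** *Assume (A1). Let $\alpha\in(0,1)$ and $b=\kappa=0$. For all $\lambda,\lambda'\in\mathcal S_J$,*
$$
Z(\lambda')\leq\langle r(\lambda),\lambda'\rangle^\alpha\,\big[M^{-\alpha}+(1-M^{-\alpha})Z(\lambda)\big].\tag{11}
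$$

*Proof.* The field $r$ is unchanged when $p$ is rescaled, so we may take $p=\pi$. Write $q=q_\lambda$, $Z=Z(\lambda)\in(0,1]$, $x=v_\lambda/Z$, $\epsilon=1/M$ and $a=\alpha/\beta$. Since $1+a=1/\beta$,
$$
\int x\,q\,\mathrm d\nu=1,\qquad\pi=Z^{1+a}x^{1+a}q.\tag{12}
$$
As is standard for sampling importance resampling, we apply Jensen's inequality to the variables $y_2,\dots,y_M$ in (2). This gives
$$
\langle r(\lambda),\lambda'\rangle\geq\int q_{\lambda'}F\,\mathrm d\nu,\qquad F=\frac{Mv_\lambda}{v_\lambda+(M-1)Z}=\frac x{1-\epsilon+\epsilon x}.
$$
By Hölder's inequality,
$$
Z(\lambda')=\int(q_{\lambda'}F)^\alpha(\pi F^{-a})^\beta\,\mathrm d\nu\leq\langle r(\lambda),\lambda'\rangle^\alpha I^\beta,\qquad I=\int\pi F^{-a}\,\mathrm d\nu .
$$
It remains to bound $I$.

*Case $a\geq1$.* We have $1/F=\epsilon+(1-\epsilon)/x$, and $\int\pi x^{-a}\,\mathrm d\nu=Z^{1+a}$ by (12). Minkowski's inequality in $L^a(\pi)$ gives
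$$
I^\beta\leq\big[\epsilon+(1-\epsilon)Z^{1/\alpha}\big]^\alpha .
$$

*Case $a<1$.* By (12), $I=Z^{1+a}\int f(x)\,q\,\mathrm d\nu$, where $f(z)=z(1-\epsilon+\epsilon z)^a$. With $s=\epsilon z/(1-\epsilon+\epsilon z)\in(0,1)$,
$$
f''(z)=a\epsilon^az^{a-1}\psi(s),\qquad\psi(s)=s^{1-a}\,[2-(1-a)s].
$$
Since $\psi'(s)=(1-a)s^{-a}[2-(2-a)s]\geq0$, we have $\psi\leq\psi(1)=1+a$. Hence $z\mapsto f(z)-\epsilon^az^{1+a}$ is concave. By Jensen's inequality and (12),
$$
\int f(x)\,q\,\mathrm d\nu\leq1-\epsilon^a+\epsilon^aZ^{-(1+a)},\qquad\text{so that}\qquad I^\beta\leq\big[\epsilon^a+(1-\epsilon^a)Z^{1/\beta}\big]^\beta.
$$

In both cases $I^\beta\leq\Phi(Z)$, where
$$
\Phi(z)=\big[\epsilon^{\alpha\tau}+(1-\epsilon^{\alpha\tau})z^\tau\big]^{1/\tau},\qquad\tau=1/\max(\alpha,\beta)>1.
$$
The function $\Phi$ is a weighted $\ell^\tau$ norm of $(1,z)$, so it is convex. As $\Phi(0)=M^{-\alpha}$ and $\Phi(1)=1$, bounding it by its chord on $[0,1]$ gives (11). ∎

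### B.2 Proof of Theorem 4

(i) Let $\lambda'$ minimise $D_\alpha$, which is continuous on $\mathcal S_J$, and let $G=\langle r(\lambda),\lambda'\rangle>0$. Note that $G-1=\langle r(\lambda),\lambda'-\lambda\rangle$. By (11) and the inequality $G^{-\alpha}\geq1-\alpha(G-1)$,
$$
M^{-\alpha}+(1-M^{-\alpha})Z(\lambda)\geq Z(\lambda')-\alpha Z(\lambda')(G-1).
$$
Subtracting both sides from $1$ and dividing by $\alpha\beta$, we obtain
$$
(1-M^{-\alpha})D_\alpha(\lambda)\leq D_\alpha(\lambda')+\frac{Z(\lambda')}\beta\,\langle r(\lambda),\lambda'-\lambda\rangle.\tag{13}
$$
At $\lambda=\lambda_M^\star$ the last term is nonpositive by (3), which proves the first bound.

For the second, take $\lambda=\lambda_n$ in (13), multiply by $\eta_n$, sum over $n\leq N$ and take expectations. The claim follows from (8), the bound $0<Z(\lambda')\leq1$ and the convexity of $D_\alpha$.

(ii) Consider the model (10) with $t<1/M$, and let $\epsilon\to0$. Since $\alpha<1$, the normalised weights now concentrate on the largest samples, so $r_2(e_1)\to Mt<1=r_1(e_1)$. Thus $\lambda_M^\star=e_1$ for small $\epsilon$. Also $\min D_\alpha>0$, because $\pi(2)\to1$ while $q_\lambda(2)\leq t$.

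If $\alpha\in(0,1)$, then $Z(e_1)\to0$ and $Z(e_2)\to t^\alpha$. Therefore
$$
\frac{D_\alpha(\lambda_M^\star)}{\min D_\alpha}\geq\frac{1-Z(e_1)}{1-Z(e_2)}\longrightarrow\frac1{1-t^\alpha}.
$$
Letting $t\uparrow1/M$ and using (i) gives the value of the supremum.

If $\alpha\leq0$, then $D_\alpha(e_1)\to\infty$ because $k_1(2)\to0$ and $\pi(2)\to1$. Meanwhile $D_\alpha(e_2)$ stays bounded because $\pi/k_2$ does. The supremum is therefore infinite. ∎

## Appendix C

### C.1 Proof of Theorem 5

Fix $i$ with $M\rho_i<1$. Set
$$
u_n=\frac{1-\lambda_{i,n}}{\lambda_{i,n}},\qquad R_n=\max_{m\leq M}\frac{k_{-i}(Y_m)}{k_i(Y_m)},
$$
where the $Y_m$ are the samples drawn at time $n$. Since $b=0$, all the terms in (1) are positive, so $\hat r_{j,n}\leq R_n\hat r_{i,n}$ for $j\neq i$. Whatever the target, (PD) therefore satisfies
$$
u_{n+1}\leq u_nR_n^{\gamma_n}.\tag{14}
$$

*Step 1: the vertex attracts.* On $\{u_n\leq\delta\}$ we have $q_{\lambda_n}\leq k_i+\delta\bar k$. Since $\sqrt{k_{-i}/k_i}\leq\bar k/k_i$, on this event
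$$
\mathbb E[R_n^{1/2}\mid\mathcal F_n]\leq M\int q_{\lambda_n}\sqrt{k_{-i}/k_i}\,\mathrm d\nu\leq M(\rho_i+\delta\chi)=\frac{1+M\rho_i}2=:\vartheta<1.
$$
Let $s=\beta/(2\bar\eta)$, so that $2s\gamma_n=\eta_n/\bar\eta\leq1$. By (14) and Jensen's inequality,
$$
\mathbb E[u_{n+1}^s\mid\mathcal F_n]\leq\vartheta^{\eta_n/\bar\eta}\,u_n^s\qquad\text{on }\{u_n\leq\delta\}.
$$
Fix $n_0$ and let $\zeta=\inf\{n\geq n_0:u_n>\delta\}$. Conditionally on $\mathcal F_{n_0}$, the process
$$
X_n=u_{n\wedge\zeta}^s\prod_{t=n_0}^{(n\wedge\zeta)-1}\vartheta^{-\eta_t/\bar\eta},\qquad n\geq n_0,
$$
is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(\zeta<\infty\mid\mathcal F_{n_0})\leq(u_{n_0}/\delta)^s$.

Moreover, $X_n$ has a finite limit almost surely. As $\sum\eta_t=\infty$, this forces $u_n\to0$ on $\{\zeta=\infty\}$. Hence
$$
\mathbb P(\lambda_n\to e_i\mid\mathcal F_{n_0})\geq1-(u_{n_0}/\delta)^s.\tag{15}
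$$
Taking $n_0=1$ gives the bound displayed in the theorem.

*Step 2: the vertex is accessible.* The set $E=\{k_{-i}\leq k_i/4\}$ has positive $\nu$-measure, since otherwise $\rho_i\geq1/2\geq1/M$. So $a=\min_j\int_Ek_j\,\mathrm d\nu>0$.

At each iteration, all $M$ samples fall in $E$ with conditional probability at least $a^M$. In that case $u_{n+1}\leq4^{-\gamma_n}u_n$ by (14). Choose $n_0$ such that $u_1\,4^{-\sum_{t<n_0}\gamma_t}\leq\delta/2$. Then (15) yields
$$
\mathbb P(\lambda_n\to e_i)\geq a^{M(n_0-1)}(1-2^{-s})>0.\tag{16}
$$
This bound does not involve $p$, which proves (i).

*Step 3: constant learning rate.* The sequence $(\lambda_n)$ is now a homogeneous Markov chain on $\mathcal S_J^+$. Let $\mathcal C$ be the event that it converges to a vertex. Every state has a coordinate $\lambda_i\geq1/J$, for which $(1-\lambda_i)/\lambda_i\leq J$.

By (16), there is therefore a constant $\epsilon>0$ such that $\mathbb P(\mathcal C\mid\mathcal F_n)\geq\epsilon$ for all $n$. By Lévy's zero–one law, $\mathbb P(\mathcal C\mid\mathcal F_n)\to\mathbf 1_{\mathcal C}$ almost surely. Hence $\mathbb P(\mathcal C)=1$, which proves (ii). ∎
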